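\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Round-Robin Design Conditions\\
for Distributed Estimation with $H_\infty$ Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper revisits a theorem of Ugrinovskii and Fridman on continuous-time
observers of a linear plant which poll their neighbours cyclically, with
bounded sampling intervals. The theorem states that feasibility of certain
linear matrix inequalities yields exponentially stable estimation errors and
a prescribed level of $H_\infty$ consensus. We give a short, self-contained
proof, in which both properties follow from one weighted integration of these
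inequalities. The hypotheses are the original ones, with two misprints
corrected.
\end{abstract}

\section{Introduction}

In a sensor network, a node whose measurements do not determine the state of
the plant can compensate by comparing its estimate with those of its
neighbours. The $H_\infty$ consensus approach~\cite{U} designs such networks
by bounding the energy of the disagreement between the estimates in terms of
the energy of the disturbances.

Ugrinovskii and Fridman~\cite{UF1} extended this approach to networks in
which a node reads only one neighbour at each sampling time, in cyclic order.
Their main result~\cite[Theorem~2]{UF1} obtains the observer gains from linear
matrix inequalities (LMIs). Its proof appeared in~\cite{UF2}, where the result
is Theorem~3, and we know of no other proof. That argument assigns a
Lyapunov--Krasovskii functional to each node, estimates its derivative with
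the help of the reciprocally convex lemma of~\cite{PKJ}, and derives a vector
dissipation inequality. A separate theorem then converts vector dissipativity
into stability and performance.

The purpose of this paper is to prove the result directly. We evaluate the
LMIs along a trajectory, add them, multiply by $\ex^{\sigma t}$ and integrate.
Each delayed term is then dominated by an undelayed term already present in
the LMIs, up to a contribution from the initial state.

The first simplification is that no Lyapunov--Krasovskii functional or vector
dissipativity theorem is needed. Nor is there a separate stability argument:
one estimate gives the performance bound when $\sigma=0$, and exponential decay
when $\sigma>0$. The second simplification is that the reciprocally convex
lemma is replaced by integration of an inequality of the form
$2u'Mv\le u'Ru+v'Rv$ over a square, so the lengths of the individual sampling
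intervals never appear. From the original argument we keep the vanishing of
the descriptor term~\cite{F} along solutions, and Wirtinger's inequality,
whose short proof is included.

Reading a delay LMI through integral inequalities is an established idea. It
underlies the method of integral quadratic constraints~\cite{MR} and the
input-output approach to delay and sampled-data systems~\cite{ZKT,FS,M,CKF}.
Exponential weights were used in that method in~\cite{BLR,HS}, and in
Wirtinger's inequality in~\cite{SF}. Our contribution is to show that these
ideas, in an elementary form, give the whole of the theorem of~\cite{UF1}. The
proof does not invoke any result of the cited papers.

Section~\ref{Formulation} recalls the estimation problem.
Section~\ref{Main} contains the theorem and its proof, and
Section~\ref{Concl} gives concluding comments. The Appendix matches our way of
writing the LMIs with the block form in~\cite{UF1}, and explains the misprints.

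\paragraph*{Notation}
A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and
$\|\cdot\|_2$ is the norm of $L_2[0,\infty)$. For $M=M'\ge0$ we write
$\|u\|_M^2=u'Mu$. A signal without an argument is evaluated at time $t$.

\section{The problem formulation}\label{Formulation}

\subsection{The graph and the polling schedule}

The network is a directed graph on $\{1,\ldots,N\}$ without self-loops. Node
$i$ receives data from the nodes in an ordered list $\V_i$. Its in-degree is
$p_i=|\V_i|$ and its out-degree is $q_i$.

The sampling times are $0=t_0<t_1<\cdots$, with $t_k\to\infty$. States will be
constant for $t\le0$, so we put $t_k=0$ for $k<0$. As in~\cite{UF1}, the
numbers
\[
\tau_i=\sup_{k\ge0}\,(t_{k+1}-t_{k-p_i+1}),\qquad \tau=\max_i\tau_i
\]
are assumed finite. Note that $\tau_i=0$ if $p_i=0$.

Let $t\in[t_k,t_{k+1})$. If $j$ occupies position $\nu$ in $\V_i$ after $k$
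cyclic shifts of this list to the right, put $s_{ij}(t)=t_{k-\nu+1}$. This is
the last time at which $i$ polled $j$, or $0$ if it has not yet done so. Each
neighbour is polled once in every $p_i$ steps. Hence the schedule has the
following two properties.
\begin{enumerate}[(P1)]
\item Up to order, the times $s_{ij}(t)$, $j\in\V_i$, are
$t_k,\ldots,t_{k-p_i+1}$. They lie in $[t-\tau_i,t]$.
\item For each $j\in\V_i$, the half-line $[0,\infty)$ splits into consecutive
\emph{holding intervals} $[a,b)$ of length at most $\tau_i$, on each of which
$s_{ij}(t)=a$.
\end{enumerate}

\subsection{Distributed estimation with $H_\infty$ consensus}

The plant, the measurements and the observers are
\begin{align}
\dot x&=Ax+B_2w,\qquad y_i=C_ix+D_{2i}w+\bar D_{2i}v_i,\nonumber\\
\dot{\hat x}_i&=A\hat x_i+L_i(y_i-C_i\hat x_i)
+K_iH_i\sum_{j\in\V_i}\bigl(\hat x_j(s_{ij})-\hat x_i(s_{ij})\bigr),
\label{obs}
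\end{align}
with $x(t)=x_0\in\mathbf{R}^n$ and $\hat x_i(t)=0$ for $t\le0$. The
disturbances $w,v_i$ belong to $L_2[0,\infty)$. The matrices $H_i$ are given,
and the gains $K_i,L_i$ are to be designed.

Put $\xi_i=[w'~v_i']'$, $\xi=[\xi_1'~\ldots~\xi_N']'$, $B=[B_2~0]$ and
$D_i=[D_{2i}~\bar D_{2i}]$. The errors $e_i=x-\hat x_i$ obey
\begin{equation}\label{err}
\dot e_i=(A-L_iC_i)e_i+(B-L_iD_i)\xi_i
+K_iH_i\sum_{j\in\V_i}\bigl(e_j(s_{ij})-e_i(s_{ij})\bigr).
\end{equation}
Between sampling times this is a linear differential equation with square
integrable forcing. Its solutions therefore exist for all $t\ge0$ and are
locally absolutely continuous, with locally square integrable derivatives. The
disagreement between the observers and its cost are
\begin{equation}\label{dis}
\Delta=\sum_{i=1}^N\sum_{j\in\V_i}\|e_j-e_i\|^2
=\sum_{i=1}^N\Bigl((p_i+q_i)\|e_i\|^2-2e_i'\sum_{j\in\V_i}e_j\Bigr),
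\qquad J=\frac1N\int_0^\infty\Delta\,dt .
\end{equation}

\begin{definition}[\cite{UF1}]\label{Def}
Given $\gamma>0$, the observers (\ref{obs}) solve the distributed estimation
problem with the matrix $P=P'>0$ if
\begin{enumerate}[(i)]
\item the system (\ref{err}) with $\xi=0$ is exponentially stable;
\item $J\le\gamma^2\bigl(\|x_0\|_P^2+\frac1N\|\xi\|_2^2\bigr)$ for all $x_0$
and all disturbances in $L_2[0,\infty)$.
\end{enumerate}
\end{definition}

\section{The main result}\label{Main}

We start with two estimates on a single interval. Consider $n\times n$
matrices $R_i=R_i'$ and $G_i$ with
\begin{equation}\label{RG}
\begin{bmatrix}R_i&G_i\\G_i'&R_i\end{bmatrix}\ge0 .
\end{equation}
Let $\Psi_i$ be the $(p_i+1)\times(p_i+1)$ block matrix whose diagonal blocks
are $R_i$ and whose other blocks are $\frac12(G_i+G_i')$.

\begin{lemma}\label{Lem}
Let $z:[a,b]\to\mathbf{R}^n$ be absolutely continuous with square integrable
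derivative, and let $b-a\le h$.
\begin{enumerate}[(a)]
\item Suppose (\ref{RG}) holds. Let
$b=\theta_0\ge\theta_1\ge\cdots\ge\theta_{p_i+1}=a$, and let $\delta$ be the
column of the increments $z(\theta_\nu)-z(\theta_{\nu+1})$. Then
$\delta'\Psi_i\delta\le h\int_a^b\|\dot z\|_{R_i}^2\,dt$.
\item For $W=W'\ge0$, we have
$\frac{\pi^2}{4}\int_a^b\|z(t)-z(a)\|_W^2\,dt\le h^2\int_a^b\|\dot z\|_W^2\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every block $M$ of $\Psi_i$ satisfies
$2u'Mv\le\|u\|_{R_i}^2+\|v\|_{R_i}^2$. For a diagonal block this holds because
$R_i\ge0$. For the others, test (\ref{RG}) on $(u,-v)$ and $(v,-u)$ and
average. Let $M(s,r)$ be the block indexed by the subintervals containing $s$
and $r$. Then
\[
\delta'\Psi_i\delta=\int_a^b\!\!\int_a^b\dot z(s)'M(s,r)\dot z(r)\,ds\,dr
\le(b-a)\int_a^b\|\dot z(s)\|_{R_i}^2\,ds .
\]

(b) We may assume $0=a<b$. Put $\omega=\pi/(2h)$. For $0<t<b$, the
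Cauchy--Schwarz inequality with the positive weight $\cos\omega s$ gives
\[
\|z(t)-z(0)\|_W^2\le\frac{\sin\omega t}{\omega}
\int_0^t\frac{\|\dot z(s)\|_W^2}{\cos\omega s}\,ds .
\]
Integrate over $t$, exchange the integrals, and use
$\int_s^b\omega^{-1}\sin\omega t\,dt\le\omega^{-2}\cos\omega s$.
\end{proof}

Neither inequality is new. Part (a) is the bound obtained from Jensen's
inequality followed by the lemma of~\cite{PKJ}; see~\cite{FNP} for another
integral inequality that replaces these two steps. Part (b) is Wirtinger's
inequality, used for sampled signals in~\cite{LSF}, and the argument above is
the classical Schur test.

Next, we write the LMI of~\cite{UF1} through its quadratic form. Its unknowns
and parameters are listed in Theorem~\ref{Thm} below. For $t\in[t_k,t_{k+1})$,
let $\eta_i$ be the column made of the seven groups
\begin{equation}\label{eta}
\dot e_i,\quad e_i,\quad \bigl(e_i(t_{k-\nu+1})\bigr)_{\nu=1}^{p_i},\quad
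e_i(t-\tau_i),\quad (e_j)_{j\in\V_i},\quad
\bigl(e_j(s_{ij})\bigr)_{j\in\V_i},\quad \xi_i .
\end{equation}
Let $\delta_i$ be the column of increments of $e_i$, as in
Lemma~\ref{Lem}(a), for the points $t,t_k,\ldots,t_{k-p_i+1},t-\tau_i$. Put
$\lambda_i=\ex^{-2\alpha_i\tau_i}$, $c_i=\sum_{j:\,i\in\V_j}\tau_j^2$, and
\begin{align*}
\mathcal S_i&=\|e_i\|_{S_i}^2-\lambda_i\|e_i(t-\tau_i)\|_{S_i}^2,\qquad
\mathcal R_i=\tau_i^2\|\dot e_i\|_{R_i}^2-\lambda_i\delta_i'\Psi_i\delta_i,\\
\rho_i&=-X_i'\dot e_i+(X_i'A-U_iC_i)e_i+(X_i'B-U_iD_i)\xi_i
+F_iH_i\Bigl(\sum_{j\in\V_i}e_j(s_{ij})-\sum_{\nu=1}^{p_i}e_i(t_{k-\nu+1})\Bigr).
\end{align*}
Regarding the entries of $\eta_i$ as independent variables, define the constant
symmetric matrix $\bar\Xi_i$ by
\begin{align}
\eta_i'\bar\Xi_i\eta_i={}&2e_i'Y_i^{-1}\dot e_i+2\alpha_i\|e_i\|_{Y_i^{-1}}^2
-\sum_{j\in\V_i}\pi_j\|e_j\|_{Y_j^{-1}}^2\nonumber\\
&+\gamma^{-2}\Bigl((p_i+q_i)\|e_i\|^2-2e_i'\sum_{j\in\V_i}e_j\Bigr)
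-\|\xi_i\|^2\nonumber\\
&+\mathcal S_i+\mathcal R_i+c_i\|\dot e_i\|_{W_i}^2
-\frac{\pi^2}{4}\sum_{j\in\V_i}\|e_j-e_j(s_{ij})\|_{W_j}^2\nonumber\\
&+2\Bigl(e_i+\epsilon_i\dot e_i
+\bar\epsilon_i\sum_{j\in\V_i}e_j(s_{ij})\Bigr)'\rho_i .
\label{form}
\end{align}
This is the matrix $\bar\Xi_i$ of~\cite{UF1,UF2}, with a missing transpose
restored; see the Appendix. The following statement is
\cite[Theorem~2]{UF1}, except that $\epsilon_i$ and $\bar\epsilon_i$ are not
required to be positive.

\begin{theorem}\label{Thm}
For $i=1,\ldots,N$, let $Y_i>0$ and $S_i,R_i,W_i\ge0$ be symmetric matrices,
let $X_i,F_i,U_i,G_i$ be matrices with $\det X_i\ne0$, and let
$\alpha_i,\pi_i,\epsilon_i,\bar\epsilon_i$ be real numbers with
$0\le q_i\pi_i<2\alpha_i$. Suppose that (\ref{RG}) holds and $\bar\Xi_i<0$ for
every $i$. Then the observers (\ref{obs}) with
\begin{equation}\label{gains}
K_i=(X_i')^{-1}F_i,\qquad L_i=(X_i')^{-1}U_i
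\end{equation}
solve the problem of Definition~\ref{Def} with
\[
P=\frac1N\sum_{i=1}^NP_i,\qquad P_i=Y_i^{-1}+\beta_iS_i,\qquad
\beta_i=\frac{1-\ex^{-2\alpha_i\tau_i}}{2\alpha_i}.
\]
\end{theorem}

\begin{proof}
Consider a solution of (\ref{err}) with $e_i(t)=e_i(0)$ for $t\le0$. The
vectors $e_i(0)$ need not be equal. Put $E=\sum_i\|e_i\|_{Y_i^{-1}}^2$. Choose
$\mu>0$ with $\bar\Xi_i\le-\mu I$ for all $i$, and let $\sigma\ge0$ satisfy
\begin{equation}\label{sigma}
\sigma\le2\alpha_i-q_i\pi_i,\qquad (\ex^{\sigma\tau}-1)c_iW_i\le\mu I,
\qquad i=1,\ldots,N.
\end{equation}
These conditions hold for $\sigma=0$ and for all sufficiently small $\sigma>0$.

\emph{Summation over the nodes.} By (\ref{err}), (\ref{gains}) and (P1), we
have $\rho_i=0$ almost everywhere. The expression (\ref{form}) is at most
$-\mu\|\dot e_i\|^2$, so by (\ref{sigma}) it stays nonpositive when $c_i$ is
replaced by $\ex^{\sigma\tau}c_i$. Make this replacement and sum over $i$.
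Each node $j$ belongs to $q_j$ of the lists $\V_i$, so the first line of
(\ref{form}) sums to
\[
\dot E+\sum_i(2\alpha_i-q_i\pi_i)\|e_i\|_{Y_i^{-1}}^2\ge\dot E+\sigma E .
\]
The second line sums to $\gamma^{-2}\Delta-\|\xi\|^2$, by (\ref{dis}). Also,
$\sum_ic_i\|\dot e_i\|_{W_i}^2=\sum_i\sum_{j\in\V_i}\tau_i^2\|\dot e_j\|_{W_j}^2$.
Hence, for almost all $t\ge0$,
\begin{equation}\label{sum}
\dot E+\sigma E+\gamma^{-2}\Delta
+\sum_i\Bigl(\mathcal S_i+\mathcal R_i+\sum_{j\in\V_i}\mathcal W_{ij}\Bigr)
\le\|\xi\|^2,
\end{equation}
where
$\mathcal W_{ij}=\ex^{\sigma\tau}\tau_i^2\|\dot e_j\|_{W_j}^2
-\frac{\pi^2}{4}\|e_j-e_j(s_{ij})\|_{W_j}^2$.

\emph{Integration in time.} Fix $T>0$ and write
$\langle f\rangle=\int_0^T\ex^{\sigma t}f(t)\,dt$. For $0\le r\le\tau_i$ we
have $\lambda_i\ex^{\sigma r}\le1$, since $\sigma\le2\alpha_i$. Splitting the
integral at $t=r$ and shifting the variable therefore gives, for any
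$\phi\ge0$,
\begin{equation}\label{shift}
\lambda_i\langle\phi(\cdot-r)\rangle\le\langle\phi\rangle
+\lambda_i\int_0^r\ex^{\sigma t}\phi(t-r)\,dt .
\end{equation}
Take $\phi=\|e_i\|_{S_i}^2$ and $r=\tau_i$. Since
$\lambda_i\int_0^{\tau_i}\ex^{2\alpha_it}dt=\beta_i$, we obtain
\[
\langle\mathcal S_i\rangle\ge-\beta_i\|e_i(0)\|_{S_i}^2 .
\]
Next take $\phi=\|\dot e_i\|_{R_i}^2$, which vanishes for $t<0$. By (P1),
Lemma~\ref{Lem}(a) and (\ref{shift}),
\[
\lambda_i\langle\delta_i'\Psi_i\delta_i\rangle
\le\tau_i\int_0^{\tau_i}\lambda_i\langle\phi(\cdot-r)\rangle\,dr
\le\tau_i^2\langle\phi\rangle,
\]
so $\langle\mathcal R_i\rangle\ge0$. Finally, let $[a,b)$ be a holding interval
from (P2) with $a<T$, cut off at $T$ if necessary. By Lemma~\ref{Lem}(b),
\[
\frac{\pi^2}{4}\int_a^b\ex^{\sigma t}\|e_j-e_j(a)\|_{W_j}^2\,dt
\le\ex^{\sigma b}\tau_i^2\int_a^b\|\dot e_j\|_{W_j}^2\,dt
\le\ex^{\sigma\tau}\tau_i^2\int_a^b\ex^{\sigma t}\|\dot e_j\|_{W_j}^2\,dt .
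\]
Adding over these intervals gives $\langle\mathcal W_{ij}\rangle\ge0$.

Now apply $\langle\cdot\rangle$ to (\ref{sum}). Since
$\langle\dot E+\sigma E\rangle=\ex^{\sigma T}E(T)-E(0)$, the three bounds yield
\begin{equation}\label{final}
\ex^{\sigma T}E(T)+\gamma^{-2}\int_0^T\ex^{\sigma t}\Delta\,dt
\le\sum_i\|e_i(0)\|_{P_i}^2+\int_0^T\ex^{\sigma t}\|\xi\|^2\,dt .
\end{equation}
With $\xi=0$ and $\sigma>0$, this gives
$E(T)\le\ex^{-\sigma T}\sum_i\|e_i(0)\|_{P_i}^2$, which is (i). With $\sigma=0$
and $e_i(0)=x_0$, letting $T\to\infty$ and multiplying by $\gamma^2/N$
gives (ii).
\end{proof}

\begin{remark}
The decay is uniform in the initial time, and does not depend on the initial
history being constant. Let $\xi=0$, and start (\ref{err}) at $t_*\ge0$ from an
absolutely continuous history on $[t_*-\tau,t_*]$ with square integrable
derivative. Integrate (\ref{sum}) over $[t_*,T]$ with the weight
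$\ex^{\sigma(t-t_*)}$. The last term in (\ref{shift}) is then at most
$\int_{t_*-\tau}^{t_*}\phi\,dt$. The holding interval containing $t_*$ is used
from its left endpoint, at a cost of at most
$\ex^{\sigma\tau}\tau_i^2\int_{t_*-\tau}^{t_*}\|\dot e_j\|_{W_j}^2dt$. Thus,
with $C$ independent of $t_*$, $T$ and the history,
\[
E(T)\le \ex^{-\sigma(T-t_*)}\Bigl(E(t_*)
+C\sum_i\int_{t_*-\tau}^{t_*}\bigl(\|e_i\|^2+\|\dot e_i\|^2\bigr)dt\Bigr).
\]
\end{remark}

\begin{remark}
The only property of the last line of (\ref{form}) used in the proof is that
it vanishes along solutions. The matrix $\Xi_i$ of the analysis result
\cite[Theorem~1]{UF1} is obtained by replacing that line with
$2\bigl(X_ie_i+Z_i\dot e_i+Q_i\sum_{j\in\V_i}e_j(s_{ij})\bigr)'$ times the
right side of (\ref{err}) minus its left side. The same proof therefore
establishes that result as well.
\end{remark}

\section{Conclusions}\label{Concl}

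We have derived the Round-Robin design theorem of~\cite{UF1} from the single
estimate (\ref{final}), with the original gains, performance level and matrix
$P$. The estimate needs only the Cauchy--Schwarz inequality and elementary
manipulation of integrals. The protocol enters through properties (P1) and
(P2) alone, and (\ref{sigma}) gives an explicit decay rate for every feasible
solution of the LMIs.

\section*{Appendix: the block form of the LMI}

This appendix serves only to identify (\ref{form}) with the matrix
in~\cite{UF1,UF2}. Label the groups in (\ref{eta}) by $a,b,\ldots,g$. Let $T_i$
be the difference matrix that maps the groups $b,c,d$ to $\delta_i$. This
matrix is used in~\cite{UF1} and defined in~\cite{UF2}. Let $\mathbf 1$ be the
column of $p_i$ ones, let $\otimes$ be the Kronecker product, and put
\begin{gather*}
\tilde\Psi=\lambda_iT_i'\Psi_iT_i
-\operatorname{diag}\bigl(2\alpha_iY_i^{-1}+S_i,\;0,\;-\lambda_iS_i\bigr),
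\qquad
\Phi=\tfrac{\pi^2}{4}\operatorname{diag}(W_j)_{j\in\V_i},\\
\mathcal A=X_i'A-U_iC_i,\qquad \mathcal B=X_i'B-U_iD_i,\qquad
\mathcal F=F_iH_i .
\end{gather*}
Partition $\tilde\Psi$ according to the groups $b,c,d$. Reading off the
coefficients in (\ref{form}) gives the following blocks on and above the
diagonal; those not listed are zero.
\begin{align*}
\bar\Xi_{aa}&=\tau_i^2R_i+c_iW_i-\epsilon_i(X_i+X_i'), &
\bar\Xi_{ab}&=Y_i^{-1}-X_i+\epsilon_i\mathcal A,\\
\bar\Xi_{ac}&=-\epsilon_i\mathbf 1'\otimes\mathcal F,\qquad
\bar\Xi_{ag}=\epsilon_i\mathcal B, &
\bar\Xi_{af}&=\mathbf 1'\otimes(\epsilon_i\mathcal F-\bar\epsilon_iX_i),\\
\bar\Xi_{bb}&=\gamma^{-2}(p_i+q_i)I-\tilde\Psi_{11}+\mathcal A+\mathcal A', &
\bar\Xi_{bc}&=-\tilde\Psi_{12}-\mathbf 1'\otimes\mathcal F,\\
\bar\Xi_{bd}&=-\tilde\Psi_{13},\qquad
\bar\Xi_{be}=-\gamma^{-2}\mathbf 1'\otimes I, &
\bar\Xi_{bf}&=\mathbf 1'\otimes(\mathcal F+\bar\epsilon_i\mathcal A'),\qquad
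\bar\Xi_{bg}=\mathcal B,\\
\bar\Xi_{cc}&=-\tilde\Psi_{22},\qquad \bar\Xi_{cd}=-\tilde\Psi_{23}, &
\bar\Xi_{cf}&=-\bar\epsilon_i\mathbf 1\mathbf 1'\otimes\mathcal F',\qquad
\bar\Xi_{dd}=-\tilde\Psi_{33},\\
\bar\Xi_{ee}&=-\operatorname{diag}(\pi_jY_j^{-1})_{j\in\V_i}-\Phi, &
\bar\Xi_{ef}&=\Phi,\\
\bar\Xi_{ff}&=\bar\epsilon_i\mathbf 1\mathbf 1'\otimes(\mathcal F+\mathcal F')-\Phi, &
\bar\Xi_{fg}&=\bar\epsilon_i\mathbf 1\otimes\mathcal B,\qquad
\bar\Xi_{gg}=-I .
\end{align*}

These blocks and the hypotheses of Theorem~\ref{Thm} correspond to those
of~\cite{UF1,UF2} once two misprints are corrected. First, the block
$\bar\Xi_{bf}$ is printed there with $AX_i$ in place of $A'X_i$. The
substitution $Z_i=\epsilon_iX_i$, $Q_i=\bar\epsilon_iX_i$, by which~\cite{UF2}
obtains $\bar\Xi_i$ from $\Xi_i$, gives $A'X_i$. Second, the synthesis theorem
is printed with $0\ge\pi_i$, whereas the analysis theorem from which it is
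deduced has $0\le\pi_i$.

No case of the statement as printed is lost by these corrections. Indeed, let
$j\in\V_i$ and $v\ne0$. In $\eta_i$ take $e_j=e_j(s_{ij})=v$ and
$\dot e_i=K_iH_iv$, with all other entries zero. The block $\bar\Xi_{bf}$ does
not contribute, $\rho_i=0$, and (\ref{form}) is at least
$-\pi_j\|v\|_{Y_j^{-1}}^2$. So $\bar\Xi_i<0$ forces $\pi_j>0$. The printed
hypotheses can thus hold only for a graph with no edges, and then neither
correction has any effect.

\end{document}
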